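\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\avg}{\mathsf{avg}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Federated Learning under Adversarial Client Unavailability:\\
Sharp Minimax Rates below the $\epsilon(G^2+\sigma^2)$ Floor}
\author{Claude}
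\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cross-device federated learning, the server samples a fraction $p$ of the clients in each round, and some of them fail to reply. Su, Xiang, Xu and Yang let an adaptive adversary silence an $\epsilon$ fraction of every sample. Under $(B,G)$-bounded dissimilarity and noise level $\sigma^2$, they obtained the error $\epsilon(G^2+\sigma^2)$ when $\epsilon B^2\le 0.01$. Their matching lower bound uses $p=1$ and noise that is dependent across clients. We show that this floor can be beaten when either feature is absent, and we find the minimax rate. Learning is possible if and only if $p\epsilon B^2<1$. Away from this threshold, the long-run minimax error is of order $p\epsilon G^2+\epsilon\sigma^2$. If the clients draw their data independently, it is of order $p\epsilon G^2+p\epsilon G\sigma+\epsilon^2(1+p^2B^2)\sigma^2$. These rates hold for non-convex objectives and, divided by $\mu^2$, for $\mu$-strongly convex objectives of any condition number. We also determine how fast they are approached, and we compute the exact minimax constant in the setting of the earlier lower bound. The proofs exploit rare rounds in which the adversary has more to hide than its budget allows.
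\end{abstract}

\section{Introduction}

In federated learning, a parameter server fits a model to data that stay on $M$ clients \cite{mcmahan}. Only a few clients are contacted in each round, and not all of them answer. If an adversary picks the silent clients after looking at their data, the replies form a biased sample, and averaging over more rounds does not remove the bias.

Su, Xiang, Xu and Yang \cite{su} formalized this threat. In each round the server samples $K$ clients uniformly at random, and the adversary silences at most an $\epsilon$ fraction of them. The local objectives satisfy a $(B,G)$-dissimilarity condition, and the gradients have average noise level $\sigma^2$. They proved that variants of FedAvg and FedProx reach $\E\|\nabla F(\hat\theta)\|^2\le 8\epsilon(G^2+\sigma^2)$ when $\epsilon B^2\le0.01$. For $\mu$-strongly convex and $L$-smooth $F$, they proved the same bound on $\mu^2\E\|\hat\theta-\theta^*\|^2$ when $\epsilon B^2<0.01(\mu/L)^2$. They also gave a lower bound of $\epsilon(G^2+\sigma^2)/8$. To our knowledge these are the best bounds known for the model.

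The formal lower bound \cite[Theorem 6.1]{su} has two special features. Every client is sampled in every round, so $K=M$. In addition, the noise is placed on a random set of exactly $\epsilon M$ clients, so it is dependent across clients. We show that both features are essential, and we determine the minimax error without them. Let $p=K/M$.

\begin{theorem}[Informal]\label{thm:informal}
Let the clients have equal weights, and let $f=\epsilon K$ be an integer with $1\le f<K$. Let $R_\infty$ be the long-run minimax value of $\E\|\nabla F(\hat\theta)\|^2$ for non-convex $F$, or of $\mu^2\E\|\hat\theta-\theta^*\|^2$ for $\mu$-strongly convex $F$. Then $R_\infty<\infty$ if and only if $p\epsilon B^2<1$. If $\epsilon$ and $p\epsilon B^2$ are bounded away from $1$, then
\begin{itemize}
\item when the noise may be dependent across clients:
\[
R_\infty\asymp p\epsilon G^2+\epsilon\sigma^2;
\]
\item when the noise is independent across clients:
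\[
R_\infty\asymp p\epsilon G^2+p\epsilon G\sigma+\epsilon^2(1+p^2B^2)\sigma^2 .
\]
\end{itemize}
\end{theorem}

Compared with \cite{su}, the heterogeneity term shrinks by the factor $p$ and the admissible range of $B^2$ grows by at least the factor $1/p$. Under independence, and for bounded $B$, the coefficient of $\sigma^2$ falls from $\epsilon$ to $\epsilon^2$.

\begin{itemize}
\item The upper bounds are stated in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:lb}. Both hold at finite horizons. After $T$ rounds the error has the extra term $\epsilon T^{-1/(f+1)}G^2$ and, under independence, the extra term $\epsilon f\sigma^2/(f+\log T)$. When $f$ is at least logarithmic in the problem parameters, the two sides match up to universal constants along the whole curve (Corollary~\ref{cor:horizon}). So the rate of \cite{su} remains optimal for $e^{\Theta(f)}$ rounds and can be improved afterwards.

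\item In two cases we find the exact constant:
\[
R_\infty=\frac{p\epsilon G^2}{1-p\epsilon B^2}\quad(\sigma=0),
\qquad
R_\infty=\frac{\epsilon(G^2+\sigma^2)}{1-\epsilon B^2}\quad(K=M,\ \text{dependence allowed}).
\]
The second formula closes the factor-$64$ gap of \cite{su} in the setting of their lower bound. As an upper bound it holds for all weights and all $K$.

\item These are results about statistical limits. The estimators that go below $\epsilon(G^2+\sigma^2)$ need to know $\epsilon$, and their round counts carry a polynomial factor in $M$. The one for independent noise also uses $\sigma$, and we do not know how to compute it in polynomial time.
\end{itemize}

\section{Related work}

\subsection{Partial client participation}
Most analyses of unavailable clients restrict the pattern of absence. They bound the inactive periods \cite{gu}, require participation to even out over time \cite{wangji}, or bound the availability probabilities from below \cite{xiang}. The adversary of \cite{su} obeys none of these restrictions and may silence a client forever. Our server stores one vector per client and uses it as a control variate, an idea familiar from SCAFFOLD \cite{scaffold} and MIFA \cite{gu}. The difficulty here is that the adversary decides which replies can be stored.

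\subsection{Byzantine-resilient distributed and federated learning}
For a fixed set of Byzantine clients, an error proportional to the faulty fraction times $G^2$ is unavoidable \cite{bucketing}. Allouah et al.\ \cite{allouah} showed that the breakdown point decreases with $B$. Their hard instances are quadratics with unequal curvatures, and we borrow that device. Ruan et al.\ \cite{ruan} proved bounds of order $\kappa(G^2+\sigma^2)/(1-\kappa B^2)$ for robust SGD with aggregation coefficient $\kappa$, and showed that they are tight for that algorithm. Gaucher et al.\ \cite{gaucher} reduce Byzantine optimization to the inexact gradient descent of \cite{ajalloeian}, and our outer loop is the same reduction. In work on Byzantine clients under subsampling \cite{subsampling,otsuka}, a round that contains unusually many targeted clients is a hazard. For an adversary that can only silence, such a round forces a disclosure.

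\subsection{Robust mean estimation}
If an $\epsilon$ fraction of a pooled sample is corrupted, the optimal squared bias under a variance bound is of order $\epsilon\sigma^2$ \cite{lugosi}. We do better because the budget binds in each round separately. This also differs from the untrusted-batch model \cite{qiao}, in which whole batches are corrupted. Our estimator follows the minimum-distance principle \cite{donoho}. Closest in spirit is the work of Ma et al.\ \cite{ma}, who use the tails of a Gaussian law to overcome informative missingness. We assume only a variance bound and use the tails of a sum over clients. The product statistics in our proof resemble those used in estimation by betting \cite{betting}.

\section{System model}\label{sec:model}

The server wants to minimize $F(\theta)=\sum_{i=1}^M w_iF_i(\theta)$ over $\reals^d$, where $w_i>0$ and $\sum_iw_i=1$. We assume that $\nabla F$ is $L$-Lipschitz and that $F(0)-\inf F\le\Delta$. Norms are Euclidean and logarithms are natural.

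\begin{assumption}[Bounded dissimilarity]\label{ass:BG}
For given $B\ge1$ and $G\ge0$, and for all $\theta$,
$\sum_iw_i\|\nabla F_i(\theta)\|^2\le B^2\|\nabla F(\theta)\|^2+G^2$.
\end{assumption}

In round $t$, a set $\tS_t\subseteq[M]$ of $K$ clients is drawn uniformly and independently of the past. A fresh sample at client $i$ defines a random loss $\ell_{i,t}$.

\begin{assumption}[Noisy gradients]\label{ass:noise}
The tuples $(\ell_{1,t},\dots,\ell_{M,t})$ are i.i.d.\ over $t$ and independent of the sampled sets. For all $\theta$, the vector $\nabla\ell_{i,t}(\theta)$ has mean $\nabla F_i(\theta)$, and $\E\|\nabla\ell_{i,t}(\theta)-\nabla F_i(\theta)\|^2\le\sigma_i^2$, where $\sum_iw_i\sigma_i^2\le\sigma^2$.
\end{assumption}

We speak of \emph{arbitrary noise} if nothing more is assumed. We speak of \emph{independent noise} if $\ell_{1,t},\dots,\ell_{M,t}$ are also independent, as happens when each client draws its own minibatch.

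\medskip\noindent\textbf{Adversarial unavailability.}
The adversary knows the instance, the history, $\tS_t$ and the current samples, and it may randomize. It chooses the set $\calS_t\subseteq\tS_t$ of clients that reply.

\begin{assumption}[Dropout budget \cite{su}]\label{ass:adv}
In every round, $\sum_{i\in\tS_t\setminus\calS_t}w_i\le p\epsilon$, where $p=K/M$.
\end{assumption}

The server sees $\tS_t$ and $\calS_t$. As in \cite[Theorem 6.1]{su}, the samples of clients outside $\calS_t$ are lost. Our algorithms use one gradient of $\ell_{i,t}$ for each $i\in\calS_t$. Our lower bounds hold even if these functions are revealed in full.

Unless stated otherwise, $w_i=1/M$ (see Remark~\ref{rmk:weights}). The budget is then $f=\epsilon K$ clients per round. We take $f$ to be an integer with $1\le f<K$. Note that $p\epsilon=f/M$.

\medskip\noindent\textbf{Minimax risk.}
The loss is $\|\nabla F(\hat\theta)\|^2$ in the non-convex case. It is $\mu^2\|\hat\theta-\theta^*\|^2$ when $F$ is also assumed $\mu$-strongly convex with minimizer $\theta^*$. Let $R_T$ be the infimum over $T$-round algorithms of the supremum, over instances and adversaries, of the expected loss. Let $R_\infty=\sup_\Delta\lim_{T\to\infty}R_T$. Every statement about $R_T$ applies to both cases. Our rates are
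\begin{align*}
\calE^{\rm arb}(T)&=\big(p\epsilon+\epsilon T^{-1/(f+1)}\big)G^2+\epsilon\sigma^2,\\
\calE^{\rm ind}(T)&=\big(p\epsilon+\epsilon T^{-1/(f+1)}\big)G^2+p\epsilon G\sigma+\Big(\epsilon^2+p^2\epsilon^2B^2+\frac{\epsilon f}{f+\log T}\Big)\sigma^2 .
\end{align*}
We write $\calE$ for the one that belongs to the noise model at hand.

\section{Algorithms and convergence guarantees}\label{sec:alg}

\noindent\textbf{Algorithms.}
The server starts at $\theta_0=0$ and performs $J$ steps
\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\hat a_k/L .
\end{equation}
Here $\hat a_k$ estimates $\nabla F(\theta_k)$ from a block of rounds in which every query is made at $\theta_k$. To describe one block, fix $\theta$ and write
\[
X_{i,t}=\nabla\ell_{i,t}(\theta),\qquad a_i=\nabla F_i(\theta),\qquad g^2=\sum_iw_i\|a_i\|^2 .
\]
The simplest estimate is the aggregate of \cite{su}, averaged over $n$ rounds:
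\[
\avg(X)=\frac1{pn}\sum_{t=1}^n\sum_{i\in\calS_t}w_iX_{i,t}.
\]
Our main estimator has two stages. Its parameters $\xi$ and $\nu$ satisfy
\begin{equation}\label{eq:params}
0<\xi\le\frac18,\qquad(1+\xi)f<K,\qquad\Lambda:=\frac{\log\nu}{f+1}\ge\frac1\xi,\qquad\nu\ge(Md)^{C_0},
\end{equation}
where $C_0$ is a large universal constant. Put $n=\lceil8M^5\nu/\xi\rceil$ and
\begin{gather*}
j_1=\lfloor(1+\xi)f\rfloor+1,\qquad j_2=\lfloor(1+1/\Lambda)f\rfloor+1,\\
m_r=\max\big\{j_1-1,\ \lfloor10j_r\nu^{-1/j_r}/p\rfloor\big\},\qquad r=1,2.
\end{gather*}
Then $f<j_2\le j_1\le\min\{2f,K\}$ and $m_2\le m_1$.

\medskip\noindent\emph{Stage 1: census.}
This stage finds a rough estimate $c_i$ of $a_i$ for almost every client. Start with $U=[M]$, and repeat the following phase while $|U|>m_2$.
\begin{enumerate}
\item Let $r=1$ if $|U|>m_1$, and $r=2$ otherwise. Call a round \emph{crowded} if $|\tS_t\cap U|\ge j_r$.
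\item In each crowded round, draw a uniform $j_r$-subset $I_t$ of $\tS_t\cap U$, and record $X_{i,t}$ for $i\in I_t\cap\calS_t$.
\item After $N=M^4$ crowded rounds, pick a client $i$ with the most records in this phase. Let $c_i$ be the mean of those records, and move $i$ from $U$ to a set $V_r$.
\end{enumerate}
If the census has not ended after $n$ rounds, the block \emph{times out} and returns $\hat a=0$.

\medskip\noindent\emph{Stage 2: refinement.}
Run $n$ more rounds. Define the residuals $Y_{i,t}=X_{i,t}-c_i$ for $i\in V_1$, and $Y_{i,t}=0$ for $i\notin V_1$. Return
\[
\hat a=\frac1M\sum_{i\in V_1\cup V_2}c_i+\hat b,
\]
where $\hat b$ is the following estimate of the mean residual.
\begin{itemize}
\item \emph{Arbitrary noise.} Take $\hat b=\avg(Y)$.
\item \emph{Independent noise.} Let $s^2=18\sigma^2/\xi^2$. A \emph{model} is a tuple $Q=(Q_1,\dots,Q_M)$ of laws on $\reals^d$ such that $\frac1M\sum_i\E_{Q_i}\|Y_i\|^2\le s^2$ and $Q_i$ is the point mass at $0$ for $i\notin V_1$. Under $Q$, the $Y_i\sim Q_i$ and a uniform $K$-set $\tS$ are all independent. Let $b_i^Q$ be the mean of $Q_i$. A \emph{test} is a statistic
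\[
\Psi=\sum_{i\in\tS}\big(\alpha_i+\ind{Y_i\in A_i}\big),
\]
where $\alpha_i\in\reals$ and each $A_i$ is an open half-space or is empty. Its observed value in round $t$ is $\Psi_t^{\rm obs}=\sum_{i\in\tS_t}\alpha_i+\sum_{i\in\calS_t}\ind{Y_{i,t}\in A_i}$. Call $Q$ \emph{consistent} if every test satisfies
\begin{equation}\label{eq:consistent}
Q(\Psi>f)-n^{-1/4}\le\frac1n\#\{t:\Psi_t^{\rm obs}>0\}\le Q(\Psi>0)+n^{-1/4}.
\end{equation}
Choose a consistent model that minimizes $\frac1M\sum_{i\in V_1}\|c_i+b_i^Q\|^2$ to within $\epsilon^2s^2$, and set $\hat b=\frac1M\sum_ib_i^Q$. If no model is consistent, set $\hat b=0$.\footnote{The events in \eqref{eq:consistent} are pointwise limits of events with rational parameters. Consistency is therefore a countable family of Borel conditions, and the near-minimizer can be chosen universally measurably \cite[Proposition 7.50]{bertsekas}. If $s=0$, there is only one model.}
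\end{itemize}

\subsection{Non-convex functions}

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{ass:BG}--\ref{ass:adv} hold, and let $\max\{\epsilon,p\epsilon B^2\}\le1-\zeta$ for some $\zeta\in(0,1)$. There is a constant $C$, depending only on $\zeta$, with the following property. Take $\xi=\zeta/8$ and
\[
\nu\ge\max\big\{(C(1+\epsilon B^2))^{f+1},\ (Md)^{C_0}\big\}.
\]
Then $J$ steps use at most $CM^5\nu J$ rounds. In either noise model, a uniformly random $\hat\theta\in\{\theta_0,\dots,\theta_{J-1}\}$ satisfies
\[
\E\|\nabla F(\hat\theta)\|^2\le\frac{8L\Delta}{\zeta J}+C\,\calE(\nu).
\]
\end{theorem}

\subsection{Strongly convex functions}

\begin{theorem}\label{thm:sc}
In the setting of Theorem~\ref{thm:nonconvex}, if $F$ is $\mu$-strongly convex, then
\[
\mu^2\,\E\|\theta_J-\theta^*\|^2\le2\mu\Delta\,e^{-\zeta\mu J/(4L)}+C\,\calE(\nu).
\]
\end{theorem}

The condition number affects the number of steps but not the tolerable dropout fraction. Letting $J,\nu\to\infty$ in either theorem gives $R_\infty\le C\calE(\infty)$. The next bounds have sharp constants and apply to both losses.

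\begin{proposition}\label{prop:exact}
(i) If $\sigma=0$ and $p\epsilon B^2<1$, then $R_\infty\le p\epsilon G^2/(1-p\epsilon B^2)$.

(ii) For any weights, any $K$ and arbitrary noise, if $\epsilon B^2<1$, then $R_\infty\le\epsilon(G^2+\sigma^2)/(1-\epsilon B^2)$.
\end{proposition}

\begin{remark}[Unequal weights]\label{rmk:weights}
Suppose that $1/\kappa\le Mw_i\le\kappa$ for all $i$. Then at most $\kappa\epsilon K$ clients are silenced per round. The losses $Mw_i\ell_{i,t}$ form an equal-weight instance with the same $F$ and with parameters $\kappa B^2,\kappa G^2,\kappa\sigma^2$, and the theorems can be applied to that instance. Without any balance, sampling need not constrain the adversary: if half of the clients have weight $\epsilon/M$, they can all be silenced forever, whatever $K$ is.
\end{remark}

\section{Proofs of the main convergence guarantees}

\subsection{Key challenges}

The optimization step is standard \cite{ajalloeian}.

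\begin{lemma}\label{lem:descent}
Let $\gamma\in(0,1]$. Suppose that, given the past, $\E\|\hat a_k-\nabla F(\theta_k)\|^2\le(1-\gamma)\|\nabla F(\theta_k)\|^2+E$ for every $k$. Then
\[
\frac1J\sum_{k<J}\E\|\nabla F(\theta_k)\|^2\le\frac{2L\Delta}{\gamma J}+\frac E\gamma .
\]
If $F$ is $\mu$-strongly convex, then $\mu^2\E\|\theta_J-\theta^*\|^2\le2\mu\Delta e^{-\gamma\mu J/L}+E/\gamma$.
\end{lemma}

\begin{proof}
Smoothness and \eqref{eq:gd} give $F(\theta_{k+1})\le F(\theta_k)-\frac1{2L}\|\nabla F(\theta_k)\|^2+\frac1{2L}\|\hat a_k-\nabla F(\theta_k)\|^2$. Hence
\[
\E F(\theta_{k+1})\le\E F(\theta_k)-\frac\gamma{2L}\E\|\nabla F(\theta_k)\|^2+\frac E{2L}.
\]
Summing over $k$ proves the first claim. For the second, use $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-F(\theta^*))\ge\mu^2\|\theta-\theta^*\|^2$ and unroll the recursion.
\end{proof}

It remains to bound the error of one block, conditionally on the past. For the analysis, imagine that after a timeout the block runs to completion with no further dropouts, and call its output $\hat a'$. Thus $\hat a=\hat a'$ unless there is a timeout. With $\bar b=\frac1M\sum_{i\in V_1}(a_i-c_i)$ and $U$ the final set of the census,
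\begin{equation}\label{eq:decomp}
\hat a'-\nabla F(\theta)=-\frac1M\sum_{i\in U}a_i+\frac1M\sum_{i\in V_2}(c_i-a_i)+(\hat b-\bar b).
\end{equation}
There are two sources of error.
\begin{itemize}
\item \textbf{Hidden clients.} The final set $U$ must have about $f$ members rather than $\epsilon M$. The $c_i$ must also be accurate, although the adversary filters the records.
\item \textbf{Selection bias.} The adversary can delete the $f$ largest residuals in every round. This can shift their average by order $\sqrt\epsilon\,\sigma$, while under independence we aim for order $\epsilon\sigma$.
\end{itemize}

\subsection{Hidden clients}

The first lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:crowd}
If $|U|=m$ and $1\le j\le\min\{m,K\}$, then $\Prob(|\tS_t\cap U|\ge j)\ge\min\{1/5,\ pm/(10j)\}^j$.
\end{lemma}

\begin{lemma}\label{lem:census}
Under \eqref{eq:params}, the timeout probability is at most $\xi p\epsilon$. The completed census satisfies
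\begin{equation}\label{eq:sizes}
|U|/M\le(1+\xi)p\epsilon+55\epsilon e^{-\Lambda},\qquad|V_2|/M\le20\epsilon e^{-\Lambda/2}.
\end{equation}
Moreover, there is a random variable $W\ge0$, determined by the census rounds, with $\E W\le\sigma^2/M^2$ and
\begin{equation}\label{eq:anchors}
\frac1M\sum_{i\in V_1}\|c_i-a_i\|^2\le\frac{8}{\xi^2}(\sigma^2+W),\qquad
\frac1M\sum_{i\in V_2}\|c_i-a_i\|^2\le8\Lambda^2(\sigma^2+W).
\end{equation}
\end{lemma}

\begin{proof}
Since $j_1\le2f$, we have $\nu^{-1/j_1}\le e^{-\Lambda/2}$. Since $j_2\le(1+1/\Lambda)(f+1)$, we have $\nu^{-1/j_2}\le e^{1-\Lambda}$. Also $10j_r/p\le20\epsilon M$. Now \eqref{eq:sizes} follows from $|U|\le m_2$ and $|V_2|\le m_1-m_2\le10j_1\nu^{-1/j_1}/p$.

In a phase with threshold $j=j_r$, we have $|U|\ge j$ and $|U|>10j\nu^{-1/j}/p$. Also $5^j\le25^f\le\nu$. By Lemma~\ref{lem:crowd}, each round is crowded with conditional probability at least $1/\nu$. The census needs at most $M^5$ crowded rounds, and $n/\nu\ge8M^5/\xi$. By the Chernoff bound, it times out with probability at most
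\[
e^{-n/(8\nu)}\le e^{-M^5/\xi}\le\xi/M\le\xi p\epsilon .
\]

Consider phase $k$, with current set $U$ and threshold $j$. For $i\in U$ let
\[
Z_{ik}=\frac{|U|}{jN}\sum_{t\text{ crowded in phase }k}\ind{i\in I_t}\,\|X_{i,t}-a_i\| .
\]
This sum includes the silenced replies. Given the history before the phase, its $N$ terms are i.i.d., and $I_t$ is a uniform $j$-subset of $U$ independent of the samples. So the conditional mean $\bar Z_{ik}$ is at most $\sigma_i$, and the conditional variance is at most $M\sigma_i^2/N$. Let $W=\frac1M\sum_{k}\sum_i(Z_{ik}-\bar Z_{ik})^2$. There are at most $M$ phases, so $\E W\le M^2\sigma^2/N=\sigma^2/M^2$.

Each crowded round yields at least $j-f$ records. The client $i$ picked in phase $k$ therefore has at least $(j-f)N/|U|$ records, and
\[
\|c_i-a_i\|\le\frac j{j-f}\,Z_{ik}.
\]
The factor $j/(j-f)$ is at most $2/\xi$ for $j=j_1$ and at most $2\Lambda$ for $j=j_2$. Together with $Z_{ik}^2\le2\sigma_i^2+2(Z_{ik}-\bar Z_{ik})^2$, this gives \eqref{eq:anchors}.
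\end{proof}

Let $\tau^2=\frac1M\sum_i\E[\|Y_{i,t}\|^2\mid\text{census}]$. By \eqref{eq:anchors},
\begin{equation}\label{eq:tau}
\tau^2\le9\xi^{-2}(\sigma^2+W),\qquad\text{and hence}\qquad\E\tau^2\le s^2=18\sigma^2/\xi^2 .
\end{equation}

\subsection{Selection bias}

For arbitrary noise we use the Cauchy--Schwarz argument of \cite[Lemma 5.2]{su}.

\begin{lemma}\label{lem:avg}
Allow any weights. Let the tuples $(Y_{i,t})_{i\in[M]}$ be i.i.d.\ over $t$ and independent of the sampled sets. Then
\[
\E\Big\|\avg(Y)-\sum_iw_i\E Y_{i,1}\Big\|^2\le\big(\sqrt\epsilon+(pn)^{-1/2}\big)^2\sum_iw_i\E\|Y_{i,1}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $H_t=\sum_{i\in\tS_t}w_i\|Y_{i,t}\|^2$, so that $\E H_t=p\sum_iw_i\E\|Y_{i,1}\|^2$. The vectors $p^{-1}\sum_{i\in\tS_t}w_iY_{i,t}$ are i.i.d.\ and unbiased, and their squared norms are at most $H_t/p^2$. The silenced part $p^{-1}\sum_{i\in\tS_t\setminus\calS_t}w_iY_{i,t}$ has squared norm at most $\epsilon H_t/p$. Now apply Minkowski's inequality.
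\end{proof}

Since $pn\ge1/\epsilon$, this lemma and \eqref{eq:tau} give
\begin{equation}\label{eq:arb}
\E\|\hat b-\bar b\|^2\le4\epsilon s^2\qquad\text{(arbitrary noise)}.
\end{equation}

For independent noise, the main step is the following inequality. It says that two product laws that no test can separate by more than $f$ have close means. The parameter $h$ measures how deep into the tails the comparison is valid.

\begin{lemma}\label{lem:key}
Let $s>0$, $1\le h\le K$ and $\eta=e^{-44h}/(256K^2)$. Let $P$ and $Q$ be models such that, for every test $\Psi$ and every real $u$,
\begin{equation}\label{eq:close}
P(\Psi>u+f)\le Q(\Psi>u)+\eta,\qquad Q(\Psi>u+f)\le P(\Psi>u)+\eta .
\end{equation}
Put $s_i^2=\E_{P_i}\|Y_i\|^2+\E_{Q_i}\|Y_i\|^2$ and $s_*=s\sqrt{K/h}$. Then
\[
\sum_{i=1}^M\frac{\|b_i^P-b_i^Q\|}{\max\{s_i,\ s_*/p\}}\le216f .
\]
\end{lemma}

\begin{proof}
Define
\[
\rho_i=s_i/s_*,\qquad r_i=\max\{s_i,s_*\},\qquad\beta_i=\min\{r_i/s_*,\ 1/p\}.
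\]
Then $\frac1M\sum_i\rho_i^2\le2h/K\le2$ and $1\le\beta_i\le\max\{1,\rho_i\}$. It follows that $\frac1M\sum_i\beta_i\le2$. Also $p\beta_i/r_i=1/\max\{s_i,s_*/p\}$.

Fix unit vectors $v_i$ and $z>0$, and let $A_i=\{y:\langle v_i,y\rangle>zr_i\}$. We claim that
\begin{equation}\label{eq:level}
\sum_ip\beta_i\big(P_i(A_i)-Q_i(A_i)\big)_+\le6(f+1)\,\frac{\log(1+z^{3/2})}{z^{3/2}} .
\end{equation}
To prove this, replace $A_i$ by the empty set whenever $P_i(A_i)<Q_i(A_i)$. Let $q_i=P_i(A_i)$, $\delta_i=q_i-Q_i(A_i)\ge0$ and $\lambda=\max\{z^{3/2},K^{-1/2}\}$. Markov's inequality gives $q_i\le\min\{1,\rho_i^2\}/z^2$. With $q_i\le1$, this implies $\lambda q_i\le1$. Set
\[
\phi_i=\beta_i\,\frac{1+\lambda\ind{Y_i\in A_i}}{1+\lambda q_i},\qquad\Phi=\prod_{i\in\tS}\phi_i .
\]
Note that $\Phi=(1+\lambda)^\Psi$ for a test $\Psi$.

\emph{Step 1: the means of $\Phi$ are far apart.}
For $x\in(0,\infty)^M$ with average $\bar x$, let $\Pi(x)=\E\prod_{i\in\tS}x_i=e_K(x)/\binom MK$, where $e_K$ is the elementary symmetric polynomial. By independence, $\E_P\Phi=\Pi(\beta)\ge1$ and $\E_Q\Phi=\Pi(\beta')$, where $\beta_i'=\E_Q\phi_i>0$. Moreover,
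\[
\beta_i-\beta_i'=\frac{\beta_i\lambda\delta_i}{1+\lambda q_i}\ge\frac{\beta_i\lambda\delta_i}2 .
\]
Write $x_{-i}$ for $x$ without its $i$th coordinate. The inequality $Ke_K\le e_1e_{K-1}$ gives
\[
\partial_i\log\Pi(x)=\frac{e_{K-1}(x_{-i})}{x_ie_{K-1}(x_{-i})+e_K(x_{-i})}\ge\frac1{x_i+\bar x/p}.
\]
On the segment from $\beta'$ to $\beta$ we have $x_i\le1/p$ and $\bar x\le2$, so the right side is at least $p/3$. Therefore
\begin{equation}\label{eq:sep}
\log\E_P\Phi-\log\E_Q\Phi\ge\frac\lambda6\sum_ip\beta_i\delta_i .
\end{equation}

\emph{Step 2: a moment bound.}
If $z\le1$, comparison with the second moment gives
\[
\E_P(\phi_i/\beta_i)^{4/3}\le1+\lambda^2q_i\le1+\min\{1,\rho_i^2\}+1/K .
\]
If $z>1$, then $\lambda=z^{3/2}>1$, and
\[
\E_P(\phi_i/\beta_i)^{4/3}\le1+(2\lambda)^{4/3}q_i\le1+3\min\{1,\rho_i^2\}.
\]
Since $\beta_i^{4/3}\le\max\{1,\rho_i^2\}$, in both cases $\E_P\phi_i^{4/3}\le1+5\rho_i^2+1/K$. Maclaurin's inequality $\Pi(x)\le\bar x^K$ now yields $\E_P\Phi^{4/3}\le(1+11h/K)^K\le e^{11h}$.

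\emph{Step 3: the means of $\Phi$ are close.}
By \eqref{eq:close}, $P(\Phi>u)\le Q((1+\lambda)^f\Phi>u)+\eta$ for all $u>0$. Integrate over $0<u<\Gamma=\eta^{-3/4}$, and bound $\E_P[\Phi\ind{\Phi>\Gamma}]$ by Step 2. This gives
\[
\E_P\Phi\le(1+\lambda)^f\E_Q\Phi+\eta\Gamma+e^{11h}\Gamma^{-1/3}\le(1+\lambda)^f\E_Q\Phi+\frac1{2\sqrt K}.
\]
We have $\E_P\Phi\ge1$ and $(1-\frac1{2\sqrt K})^{-1}\le1+K^{-1/2}\le1+\lambda$. Hence $\E_P\Phi\le(1+\lambda)^{f+1}\E_Q\Phi$. Combining this with \eqref{eq:sep} proves \eqref{eq:level}, because $\log(1+\lambda)/\lambda$ is decreasing and $\lambda\ge z^{3/2}$.

\emph{Step 4: integration over levels.}
Choose $v_i$ with $\langle v_i,b_i^P-b_i^Q\rangle=\|b_i^P-b_i^Q\|$, and let $A_i^\pm(z)=\{y:\pm\langle v_i,y\rangle>zr_i\}$. Then
\[
\frac{\|b_i^P-b_i^Q\|}{r_i}=\int_0^\infty\Big[(P_i-Q_i)(A_i^+(z))+(Q_i-P_i)(A_i^-(z))\Big]\,dz .
\]
Multiply by $p\beta_i$ and sum over $i$. Apply \eqref{eq:level} to the first term, and apply it with $P$ and $Q$ exchanged to the second. Integration by parts gives
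\[
\int_0^\infty\frac{\log(1+z^{3/2})}{z^{3/2}}\,dz=3\int_0^\infty\frac{dz}{1+z^{3/2}}\le9 .
\]
The sum in the lemma is thus at most $108(f+1)\le216f$.
\end{proof}

\begin{lemma}\label{lem:ind}
Under \eqref{eq:params} and independent noise, there is a universal constant $C$ such that
\[
\E\|\hat b-\bar b\|^2\le C\big(p\epsilon gs+(\epsilon^2+\epsilon/\Lambda)s^2\big).
\]
\end{lemma}

\begin{proof}
If $\sigma=0$, then $\hat b=\bar b=0$, so assume $\sigma>0$. Condition on the census. Let $P$ be the true law of the residuals, so that $\bar b=\frac1M\sum_ib_i^P$.

The complete data $(\tS_t,Y_{1,t},\dots,Y_{M,t})$ are i.i.d.\ over $t$. On $n$ data points, each $A_i$ produces at most $(n+1)^{d+1}$ patterns by Sauer's lemma. For fixed patterns, $\Psi$ is affine in $\alpha$, so the event $\{\Psi>0\}$ produces at most $(n+1)^{M+1}$ patterns. The shatter coefficient $S(n)$ of these events is therefore at most $(n+1)^{4Md}$. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} states that the largest gap between empirical and true probabilities exceeds $u$ with probability at most $8S(n)e^{-nu^2/32}$. For $u=n^{-1/4}$ and $C_0$ large, this is at most $1/n$.

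Call the outcome \emph{good} if the gap is at most $n^{-1/4}$ and $W\le\sigma^2$. On a good outcome, $P$ is a model by \eqref{eq:tau}. It is also consistent. Indeed, the complete value $\Psi_t$ of a test satisfies $\Psi_t-f\le\Psi_t^{\rm obs}\le\Psi_t$, and adding a constant to a test gives a test. So the algorithm selects some $Q$, and \eqref{eq:consistent} implies \eqref{eq:close} with $2n^{-1/4}$ in place of $\eta$.

Take $h=\min\{K,(\log n)/400\}$. For $C_0$ large, we have $h\ge1$ and $2n^{-1/4}\le n^{-0.11}/(256K^2)\le\eta$. So Lemma~\ref{lem:key} applies. Let $x_i=\|b_i^Q-b_i^P\|$, with average $\bar x\ge\|\hat b-\bar b\|$. Since $c_i+b_i^P=a_i$ on $V_1$, the choice of $Q$ gives $(\frac1M\sum_ix_i^2)^{1/2}\le2g+\epsilon s$. By Lemma~\ref{lem:key} and two applications of Cauchy--Schwarz,
\[
\bar x^2\le\frac{216f}M\cdot\frac1M\sum_ix_i\Big(s_i+\frac{s_*}p\Big)\le216\sqrt2\,p\epsilon s(2g+\epsilon s)+216\,\epsilon s_*\bar x .
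\]
Hence $\bar x^2\le C(p\epsilon gs+\epsilon^2s_*^2)$. Here $\epsilon^2s_*^2=\epsilon fs^2/h\le(\epsilon^2+400\epsilon/\Lambda)s^2$, as required.

On the other outcomes we use $\|\hat b-\bar b\|\le s+\tau$. If $W>\sigma^2$, then $(s+\tau)^2\le72W/\xi^2$, which contributes at most $4s^2/M^2$ to the expectation. The remaining outcomes contribute at most $4s^2/n$. Each contribution is at most $4\epsilon^2s^2$.
\end{proof}

\subsection{Combining together}

Below, $C_\xi$ denotes constants that depend only on $\xi$. The first term of \eqref{eq:decomp} has squared norm at most $(|U|/M)g^2$. By Lemma~\ref{lem:census} and Cauchy--Schwarz, the second has mean square at most $320\epsilon\Lambda^2e^{-\Lambda/2}\sigma^2=O(\epsilon\sigma^2/\Lambda)$. The third is bounded by \eqref{eq:arb} or by Lemma~\ref{lem:ind}. A timeout adds at most $\xi p\epsilon\|\nabla F(\theta)\|^2\le\xi p\epsilon g^2$. Using $\|x+y\|^2\le(1+\xi)\|x\|^2+(1+1/\xi)\|y\|^2$, we obtain
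\begin{equation}\label{eq:oracle}
\E\|\hat a-\nabla F(\theta)\|^2\le\big((1+4\xi)p\epsilon+65\epsilon e^{-\Lambda}\big)g^2+C_\xi\mathcal N,
\end{equation}
where $\mathcal N=\epsilon\sigma^2$ for arbitrary noise and $\mathcal N=p\epsilon g\sigma+(\epsilon^2+\epsilon/\Lambda)\sigma^2$ for independent noise.

\begin{proof}[Proof of Theorems~\ref{thm:nonconvex} and~\ref{thm:sc}]
With $\xi=\zeta/8$ and $C$ large, \eqref{eq:params} holds and a block takes at most $2n\le CM^5\nu$ rounds. Moreover,
\[
(1+4\xi)p\epsilon B^2\le1-\zeta/2,\qquad65\epsilon e^{-\Lambda}B^2\le\zeta/8 .
\]
Insert $g^2\le B^2\|\nabla F(\theta)\|^2+G^2$ into \eqref{eq:oracle}. For independent noise, also use
\[
C_\xi p\epsilon g\sigma\le C_\xi p\epsilon G\sigma+\frac\zeta8\|\nabla F(\theta)\|^2+\frac{2C_\xi^2}\zeta p^2\epsilon^2B^2\sigma^2 .
\]
Finally, $e^{-\Lambda}=\nu^{-1/(f+1)}$ and $1/\Lambda\le4f/(f+\log\nu)$. So Lemma~\ref{lem:descent} applies with $\gamma=\zeta/4$ and with $E$ at most a constant, depending on $\zeta$, times $\calE(\nu)$.
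\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For (i), we have $\mathcal N=0$ in \eqref{eq:oracle}. Apply Lemma~\ref{lem:descent}, let $J,\nu\to\infty$, and then let $\xi\to0$. For (ii), use $\hat a=\avg(X)$ and put $\epsilon_n=(\sqrt\epsilon+(pn)^{-1/2})^2$. By Lemma~\ref{lem:avg}, for large $n$ Lemma~\ref{lem:descent} applies with $\gamma=1-\epsilon_nB^2$ and $E=\epsilon_n(G^2+\sigma^2)$. Let $J,n\to\infty$.
\end{proof}

\section{Minimax lower bounds}\label{sec:lb}

In the non-convex case, $\mu$ denotes any number in $(0,L]$ throughout this section.

\begin{theorem}\label{thm:lb}
There is a universal $c>0$ such that the following hold for all $T\ge1$ and $d\ge1$.
\begin{enumerate}
\item[(a)] If $p\epsilon B^2\ge1$, then $R_T\ge2\mu\Delta$. Otherwise, $R_T\ge\min\{p\epsilon G^2/(1-p\epsilon B^2),\ 2\mu\Delta\}$.
\item[(b)] If $p\epsilon B^2<1$, then $R_T\ge c\min\{\calE(T),\mu\Delta\}$ in either noise model.
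\item[(c)] If $K=M$, $\epsilon B^2<1$ and the noise is arbitrary, then
\[
R_T\ge\min\{\epsilon(G^2+\sigma^2)/(1-\epsilon B^2),\ 2\mu\Delta\}.
\]
\end{enumerate}
\end{theorem}

Letting $T\to\infty$ and then $\Delta\to\infty$, and comparing with Section~\ref{sec:alg}, proves Theorem~\ref{thm:informal} and the two exact formulas of the introduction. The bounds also match at finite horizons; the proof is in Appendix~\ref{app:horizon}.

\begin{corollary}\label{cor:horizon}
Suppose that $\epsilon B^2\le1/2$ and $0<\epsilon(G^2+\sigma^2)\le\mu\Delta$. Let $J=\lceil L\Delta/\calE(\infty)\rceil$, and suppose that $f\ge\log(MdJ)$. Then, in either noise model and with universal constants,
\[
R_T\asymp\calE(T)\qquad\text{for every }T\ge25MJ .
\]
\end{corollary}

\subsection{Proof and comparison of lower bounds}

As in \cite{su}, we build two instances that the adversary can make look alike. All our pairs come from one family of quadratics.

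\begin{lemma}\label{lem:two}
Let $u\in[0,\infty)^M$ satisfy $\frac1M\sum_iu_i=1$, and put $v=\frac1M\sum_iu_i^2$. Let $r\ge0$, and let $X^+,X^-$ be random vectors in $\reals^M$ with
\[
\E X_i^\pm=\pm ru_i,\qquad\frac1M\sum_i\operatorname{Var}(X_i^\pm)\le\sigma^2,\qquad r^2(v-B^2)\le G^2 .
\]
Suppose that, for each $K$-set $S$, the restrictions $X_S^+$ and $X_S^-$ can be coupled so that they differ in more than $f$ coordinates with probability $\omega_S$. Let $\omega$ be the average of $\omega_S$ over $S$. Then
\[
R_T\ge(1-T\omega)\min\{r^2,2\mu\Delta\}
\]
for arbitrary noise. The same holds for independent noise if each of $X^+,X^-$ has independent coordinates.
\end{lemma}

\begin{proof}
By scaling $X^\pm$ down, we may assume $r^2\le2\mu\Delta$. Let $b^2=\min\{B^2,v\}$. Put $\kappa=(b^2-1)/(v-1)\in[0,1]$, with $\kappa=0$ if $v=1$, and let $\lambda_i=1+\kappa(u_i-1)\ge0$. Then
\[
\frac1M\sum_i\lambda_i=1,\qquad\frac1M\sum_i\lambda_iu_i=b^2,\qquad\frac1M\sum_i\lambda_i^2\le b^2 .
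\]
Fix a unit vector $\mathbf e$. With independent copies of $X^\pm$ in the different rounds, define
\[
\ell_{i,t}^\pm(\theta)=\frac{\mu\lambda_i}2\|\theta\|^2+X_{i,t}^\pm\langle\mathbf e,\theta\rangle .
\]
Then $\nabla F^\pm(\theta)=\mu\theta\pm r\mathbf e$, and the initial gap is $r^2/(2\mu)\le\Delta$. Assumption~\ref{ass:BG} holds because
\[
\frac1M\sum_i\|\nabla F_i^\pm(\theta)\|^2\le b^2\mu^2\|\theta\|^2\pm2b^2\mu r\langle\mathbf e,\theta\rangle+vr^2=b^2\|\nabla F^\pm(\theta)\|^2+(v-b^2)r^2 .
\]

In each round the adversary sees the true values on $\tS_t$ and draws the values of the other instance from their conditional law under the coupling. If the two differ in at most $f$ coordinates, it silences exactly those coordinates. Otherwise it silences nobody. The two transcripts can then be coupled to agree with probability at least $1-T\omega$. On that event the outputs agree. Under either loss, the errors of an output $\hat\theta$ are $\|\mu\hat\theta\pm r\mathbf e\|^2$, and their average is at least $r^2$.
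\end{proof}

We will couple two exchangeable $0/1$ vectors in the following \emph{monotone} way. Couple their sums $N^-$ and $N^+$ through a common quantile, and place the ones along a common uniformly random order. The vectors then differ in $|N^+-N^-|$ coordinates. If $\Prob(N^+\ge j+f)\le\Prob(N^-\ge j)$, then under this coupling $N^+\ge j+f$ implies $N^-\ge j$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:binom}
Let $f\le h\le k_0$ be integers, $q^-=h/(4k_0)$ and $q^+=q^-+f/(8k_0)$. For each $k\le k_0$, the laws $\mathrm{Bern}(q^-)^{\otimes k}$ and $\mathrm{Bern}(q^+)^{\otimes k}$ can be coupled so that they differ in more than $f$ coordinates with probability at most $e^{-h/3}$. If $h=k_0$, this probability is zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Except in part (c), we take $u_i=(M/m)\ind{i\le m}$ for some $m$, so that $v=M/m$. For (b), it suffices to obtain each term of $\calE(T)$ separately.

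\emph{Heterogeneity.}
Let $X^\pm=\pm ru$ be deterministic. With $m=f$ we have $\omega=0$ and $v=1/(p\epsilon)$. This proves (a) and gives the term $p\epsilon G^2$.

Next let $m_0=\epsilon MT^{-1/(f+1)}/6$. If $m_0<1$, then $\epsilon T^{-1/(f+1)}<6p\epsilon$, and this term is already covered. Otherwise take $m=\lfloor m_0\rfloor$ and $r^2=mG^2/M\ge\epsilon T^{-1/(f+1)}G^2/12$. The coupling fails only if $\tS_t$ contains $f+1$ of the first $m$ clients, so
\[
\omega\le\binom K{f+1}\Big(\frac mM\Big)^{f+1}\le\frac{(e/6)^{f+1}}T\le\frac1{2T}.
\]

\emph{Independent noise.}
Let $k_0=\min\{m,K\}$ and $f\le h\le k_0$, with $q^\pm$ as in Lemma~\ref{lem:binom}. For $i\le m$, let
\[
X_i^\pm=x\big(I_i^\pm-(q^++q^-)/2\big),\qquad x=\frac{16k_0Mr}{mf},
\]
where the $I_i^\pm$ are i.i.d.\ $\mathrm{Bern}(q^\pm)$. For $i>m$, let $X_i^\pm=0$. The means are $\pm ru_i$, and the average variance is at most $mx^2h/(2Mk_0)$. So Lemma~\ref{lem:two} applies whenever
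\[
r^2\le\frac{mf^2\sigma^2}{128Mk_0h}\qquad\text{and}\qquad r^2(M/m-B^2)\le G^2 .
\]
We make three choices.
\begin{itemize}
\item Take $m=M$ and $h=\min\{K,\ f+\lceil3\log(2T)\rceil\}$. Then $\omega\le1/(2T)$, and $r^2=\epsilon f\sigma^2/(128h)$ is allowed. This gives the terms $\epsilon^2\sigma^2$ and $\epsilon f\sigma^2/(f+\log T)$.
\item If $\epsilon\sigma<G<\sigma$, take $m=h=\lceil f\sigma/G\rceil\in[f,K]$. Then $\omega=0$, and $r^2=p\epsilon G\sigma/256$ is allowed. For other $G$, we have $p\epsilon G\sigma\le\max\{p\epsilon G^2,\epsilon^2\sigma^2\}$.
\item If $pB^2>1$, take $m=h=\lceil M/B^2\rceil$. This lies in $[f,K]$ because $p\epsilon B^2<1<pB^2$. Then $\omega=0$, and $r^2=p^2\epsilon^2B^2\sigma^2/256$ is allowed. If $pB^2\le1$, this term is at most $\epsilon^2\sigma^2$.
\end{itemize}

\emph{Arbitrary noise.}
Take $m=M$ and $k=\lceil1/\epsilon\rceil$. Give independent uniform labels in $[0,1]$ to the $M$ clients and to $k$ extra points. Let $I_i^+$ indicate that the label of client $i$ is below all $k$ extra labels. Let $I^-$ be the vector $I^+$ multiplied by one independent fair bit. The coordinate means are $1/(k+1)$ and $1/(2(k+1))$. On any $K$-set, the sums $N^\pm$ satisfy $\Prob(N^+\ge j)=\prod_{l=0}^{j-1}\frac{K-l}{K+k-l}$ for $j\le K$. Since $(1+k/K)^f\ge2$, for all $j\ge0$,
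\[
\Prob(N^+\ge j+f)\le\tfrac12\Prob(N^+\ge j)\le\Prob(N^-\ge j)\le\Prob(N^+\ge j).
\]
The monotone coupling therefore has $0\le N^+-N^-\le f$, so $\omega=0$. Take $X_i^\pm=\sigma\sqrt{k+1}\,\big(I_i^\pm-\frac3{4(k+1)}\big)$. The variances are at most $\sigma^2$, and $r^2=\sigma^2/(16(k+1))\ge\epsilon\sigma^2/48$. This completes (b).

\emph{The exact constant.}
Let $K=M$ and $r^2=\epsilon(G^2+\sigma^2)/(1-\epsilon B^2)$, which we may assume is positive. Let $D$ equal $\{1,\dots,f\}$ with probability $\pi$, and let it be a uniform $f$-subset otherwise. Put $u_i=\Prob(i\in D)/\epsilon$. As $\pi$ goes from $0$ to $1$, the value $v$ moves continuously from $1$ to $1/\epsilon$. We can therefore choose $\pi$ so that
\[
v=B^2+G^2/r^2=1/\epsilon-\sigma^2/r^2 .
\]
Let $X_i^\pm=\pm(r/\epsilon)\ind{i\in D}$. The average variance is $r^2(1/\epsilon-v)=\sigma^2$. Using the same $D$ in both instances gives $\omega=0$. This proves (c).
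\end{proof}

The two constructions of \cite{su} correspond to the endpoints $\pi=1$ and $\pi=0$ of the last family. Each requires the adversary to silence $\epsilon M$ clients whenever they are sampled. This exceeds the budget in some round if $K<M$. The construction with random labels shows that the term $\epsilon\sigma^2$ nevertheless survives sampling, provided that the noise may be dependent.

\begin{remark}[The impact of $B$]
Under independent noise, $B$ affects the order of the final error even when $\epsilon B^2\le0.01$. For example, if $K=M$ and $G=0$, then $R_\infty\asymp\epsilon^2B^2\sigma^2$. Under arbitrary noise this effect is masked by the larger term $\epsilon\sigma^2$.
\end{remark}

\begin{remark}[Smoothness of the local losses]
We require only $F$ to be $L$-smooth, whereas \cite{su} requires this of each $\ell_{i,t}$. Our upper bounds therefore cover their class. The hard losses above are convex, with curvature at most $B^2\mu$ in parts (a) and (b) and at most $\mu/\epsilon$ in part (c). They lie in the smaller class whenever $L$ is at least this curvature. For the long-run non-convex risk this is no restriction, since $\mu$ may be taken small.
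\end{remark}

\begin{remark}[Convergence rate in $T$]
When $f<\log(MdJ)$, our bounds agree in the long run. At a finite horizon they agree only after $T$ is rescaled by the factor $CM^5J$, and only when $\nu$ meets the condition of Theorem~\ref{thm:nonconvex}. We do not claim that this overhead is optimal.
\end{remark}

\appendix

\section{Characterization of convergence speed}\label{app:horizon}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
We have $\calE(T)\lesssim\epsilon(G^2+\sigma^2)\le\mu\Delta$, so the lower bound follows from Theorem~\ref{thm:lb}(b). For the upper bound it suffices to treat the gradient loss, because $\mu\|\theta-\theta^*\|\le\|\nabla F(\theta)\|$ under strong convexity. Note that $L\Delta/J\le\calE(\infty)\le\calE(T)$. Let $C_1$ be a large universal constant.

Suppose that $\log T\le C_1f$. Then $\calE(T)\gtrsim\epsilon(G^2+\sigma^2)$. Run $J$ steps with $\hat a=\avg(X)$ and $n=25M$. Since $(pn)^{-1/2}\le\sqrt\epsilon/5$, Lemmas~\ref{lem:avg} and~\ref{lem:descent} apply with $\gamma=1/4$ and $E=1.44\,\epsilon(G^2+\sigma^2)$. The error is $O(\calE(T))$.

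Suppose that $\log T>C_1f$. Use Theorem~\ref{thm:nonconvex} with $\zeta=1/2$ and $\nu=T/(CM^5J)$. Since $f\ge\log(MdJ)$, we have $\nu\ge Te^{-C_2f}$ for a universal $C_2$. For $C_1$ large, $\nu$ therefore meets the condition of the theorem. Moreover, $\nu^{-1/(f+1)}\le e^{C_2}T^{-1/(f+1)}$ and $\log\nu\ge\frac12\log T$. Hence $\calE(\nu)\lesssim\calE(T)$.
\end{proof}

\section{Proofs of auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Draw the clients of $\tS_t$ one at a time. Let $k=\lfloor K/j\rfloor\ge K/(2j)$, and split the first $jk$ draws into $j$ groups of size $k$. Let $E_l$ be the event that the first $l$ groups contain at least $l$ members of $U$.

Condition on an outcome of the first $l-1$ groups that lies in $E_{l-1}$. Either $E_l$ is already guaranteed, or exactly $m-l+1$ members of $U$ remain undrawn. In the second case, group $l$ contains one of them with probability at least
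\[
1-e^{-k(m-l+1)/M}\ge(1-e^{-1})\,\frac{j-l+1}j\,\min\Big\{1,\frac{pm}{2j}\Big\}.
\]
Here we used $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$ and $m-l+1\ge m(j-l+1)/j$. Multiply these bounds over $l=1,\dots,j$. The claim follows from $j!/j^j\ge e^{-j}$ and $(1-e^{-1})/e>1/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binom}]
Let $N_x\sim\mathrm{Binom}(k,x)$, and note that $q^+\le3h/(8k_0)\le3/8$. Let $q^-\le x<x'=x+1/(8k_0)\le q^+$, and let $0\le j\le h$. For $y\in[x,x']$,
\[
\Prob(N_y=j)\le\Big(1+\frac1{2h}\Big)^j\Prob(N_x=j)\le\sqrt e\,\Prob(N_x=j).
\]
Therefore
\[
\Prob(N_{x'}\ge j+1)-\Prob(N_x\ge j+1)=\int_x^{x'}\frac{k-j}{1-y}\,\Prob(N_y=j)\,dy\le\frac{\sqrt e}5\,\Prob(N_x=j).
\]
This shows that $\Prob(N_{x'}\ge j+1)\le\Prob(N_x\ge j)$. Applying it $f$ times gives
\[
\Prob(N_{q^+}\ge j+f)\le\Prob(N_{q^-}\ge j)\qquad\text{for }0\le j\le h-f .
\]
Under the monotone coupling, it follows that $0\le N_{q^+}-N_{q^-}\le f$ whenever $N_{q^+}\le h$. If $h=k_0$, this always holds. In general, Markov's inequality applied to $(8/3)^{N_{q^+}}$ gives
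\[
\Prob(N_{q^+}>h)\le(3/8)^he^{5kq^+/3}\le(3/8)^he^{5h/8}\le e^{-h/3}. \qedhere
\]
\end{proof}

\end{document}
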